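# Who Needs to Wait? A Square-Root Law for Delay in Online Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear programming (OLP) with continuous rewards, answering each of $T$ customers immediately costs regret of order $\log T$. Holding back two batches of $f$ customers lowers this to $\log(T/f)$. The wait-less algorithm of Sun, Gao, Vitercik and Ye answers those customers immediately and pays an extra $\sqrt f$ in its regret bound. We ask how many of them need to wait, and show that the answer is $\sqrt f$. Our algorithm delays at most $\sqrt f$ customers, never violates a constraint, and has regret $\Lambda\log(T/f)+O(1)$ for an explicit constant $\Lambda$. Matching lower bounds hold for every rule of choosing who waits. With a waiting room of $S$ seats, total waiting time $W$ and longest wait $L$, the locally minimax regret is asymptotically $\Lambda\log(T/\min\{S^2,W^{2/3},L\})$, and knowing the distribution halves it. In particular, order $\sqrt T$ waiting customers are necessary and sufficient for bounded regret.

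## 1 Introduction

In OLP, a seller with limited inventory accepts or rejects a stream of priced requests. Postponing a decision improves it but makes a customer wait.

For continuous rewards, existing guarantees treat the customers of a batch alike. Xu et al. (2024) re-solve a linear program (LP) every $f$ arrivals and delay everyone in the first and last batches. Their regret is $O(\log(T/f))$. Sun et al. (2025) serve those two batches with a first-order method. Nobody waits, and their bound is $O(\log(T/f)+\sqrt f)$. Most customers in these batches, however, bid far above or far below any plausible price, so further data would not change their answer. This suggests a question:

*Which customers need to wait, and how much regret does a given amount of waiting remove?*

**Our contributions.** We answer it, including the leading constant.

- *Selective Waiting:* We give an algorithm that delays only $\sqrt f$ nearly marginal customers. To leading order, no policy does better even if it may delay every customer for $f$ periods. Compared with batching, the number of delayed customers falls from order $f$ to $\sqrt f$, and the total wait from order $f^2$ to $f^{3/2}$.

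- *Regret Analysis:* We prove matching lower bounds for any number of resources and arbitrary adaptive waiting rules.

  **Theorem 1.1** (Informal version of Theorems 3.1 and 3.2). *Suppose at most $S$ customers wait at a time, the waits sum to at most $W$, and no wait exceeds $L$. Then the optimal regret is asymptotically*
  $$\Lambda\log\frac{T}{\min\{S^2,\;W^{2/3},\;L\}}$$
  *for an unknown distribution, and half of this for a known one.*

- *Consequences:* Bounded regret is attainable with $O(\sqrt T)$ delayed customers, whereas batching delays order $T$. An average wait that tends to zero can already remove two thirds of the optimal regret, and no constant average wait removes more.

**Key Challenges.** A waiting room with $\sqrt f$ seats is only as large as the demand noise of one batch. It can therefore be overwhelmed with constant probability, and enlarging it by a logarithmic factor would miss the threshold for bounded regret. We let the waiting customers absorb a clipped part of the noise and leave the excess to the dual price.

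For the lower bound, seats can be reused, and their occupants may be chosen adaptively and kept until the end. So there need be no time at which the past is settled. We construct random dual prices whose increments are almost uncorrelated with earlier consumption, whoever is waiting.

### 1.1 Related Literature

**LP-based Methods.** Li and Ye (2022) analyze re-solving with the average remaining inventory, which is also the middle phase of our algorithm. Bray (2025) proves that the optimal regret without delay is $\Theta(\log T)$, extending Lueker (1998). We borrow his idea of controlling the empirical demand uniformly over prices. Ma et al. (2025) attain this order with $O(\log T)$ re-solves.

**First-order Methods.** Gao et al. (2024) obtain $O(T^{1/3})$ regret and violation without solving LPs, and Lyu (2026) obtains $O(\log T)$ regret. These methods decide immediately, so they cannot go below $\log T$.

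**Delay in Decision-making.** The closest result is that of Xu et al. (2024); see Table 1. For finitely many customer types, Xie et al. (2026) show that regret decays exponentially in a delay granted to all customers. Agrawal et al. (2019) study competitive ratios for secretary problems with a shortlist. Keeping only the observations near a threshold goes back to Munro and Paterson (1980), who find the median of a randomly ordered stream with storage of order $\sqrt n$. Portnoy and Koenker (1997) use the same idea for quantile regression. We know of no earlier characterization of OLP regret in terms of seats or total waiting time.

*Table 1: Guarantees for continuous rewards under non-degeneracy.*

| Paper | Customers delayed | Regret | Lower bound |
|---|---|---|---|
| Bray (2025); Lyu (2026) | none | $O(\log T)$ | same order |
| Sun et al. (2025) | none | $O(\log(T/f)+\sqrt f)$, including violation | none |
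| Xu et al. (2024) | about $2f$ | $O(\log(T/f))$ | same order, for one resource and batching policies |
| **This paper** | **at most $\sqrt f$** | $\Lambda\log(T/f)+O(1)$ | **same constant, for any resources and any waiting rule** |

**Paper organization.** Section 2 defines the model. Section 3 gives the algorithm and the main theorems. Section 4 discusses their scope. All proofs are in the appendix.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and $|X|_q=(\mathbb E\|X\|^q)^{1/q}$. The indicator function is $\mathbb I(\cdot)$, and $\Pi_\beta$ is the projection onto the centered ball of radius $\beta$.

### 2.1 OLP Formulation

There are $m$ resources with inventory $b=Td$, where $T\ge4$. Customer $t$ arrives in period $t$, bids $r_t$, and requests $a_t\in\mathbb R^m$. With $A=(a_1,\dots,a_T)$, the hindsight optimum is
$$\mathrm{OPT}=\max\{r^\top x: Ax\le b,\ x\in[0,1]^T\}.$$
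For a generic customer $(r,a)$, define the demand curve and the optimal dual price by
$$D(p)=\mathbb E[a\,\mathbb I(r>a^\top p)],\qquad p^*\in\arg\min_{p\ge0}\ d^\top p+\mathbb E(r-a^\top p)^+ .$$

### 2.2 Algorithms for OLP

After seeing customer $t$, a policy may irrevocably accept or reject any undecided customers. It may randomize. It must decide everyone by the end of period $T$ and satisfy $Ax\le b$. To *decide a customer with price $p$* is to set $x_t=\mathbb I(r_t>a_t^\top p)$.

For $v>0$, the routine $\mathrm{LP}(n,v)$ solves
$$\max\Big\{\tfrac1n\textstyle\sum_{t\le n}r_t\hat x_t:\ \tfrac1n\sum_{t\le n}a_t\hat x_t\le v,\ \hat x\in[0,1]^n\Big\}.$$
It returns an optimal dual price $p$ and the consumption rate $g=\frac1n\sum_{t\le n}a_t\hat x_t$ of an optimal solution. When the distribution is known, it instead returns a minimizer $p\ge0$ of $v^\top p+\mathbb E(r-a^\top p)^+$ and $g=D(p)$. If some $v_i\le0$, it returns $(0,0)$.

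### 2.3 Performance Metrics

The regret is $\Delta_T=\mathbb E[\mathrm{OPT}-r^\top x]$. Suppose customer $t$ is decided in period $t+w_t$, and let $Q_t$ count the undecided customers at the end of period $t$. A policy *meets the budgets* $S,W,L\in[0,\infty]$ if
$$\max_t\mathbb E Q_t\le S,\qquad \mathbb E\textstyle\sum_t w_t\le W,\qquad \max_t w_t\le L\ \text{ almost surely}.$$
Define the *effective batch length*
$$F=\max\big\{1,\ \min\{S^2,\,W^{2/3},\,L,\,T\}\big\}.$$

### 2.4 Assumptions and Auxiliary Results

**Assumption 2.1** (Boundedness). The customers are i.i.d. with law $\mathcal P$. Also $|r|\le\bar r$, $a\ge0$, $\|a\|\le\bar a$ and $d>0$.

**Assumption 2.2** (Non-degeneracy).

(a) Given $a$, the bid has a density $\phi(\cdot\mid a)\le\mu$.

(b) For $p,p'$ in a ball around $p^*$, $\mathbb E|\phi(a^\top p\mid a)-\phi(a^\top p'\mid a)|\le\mu'\|p-p'\|$.

(c) The matrix $\bar H=\mathbb E[aa^\top\phi(a^\top p^*\mid a)]$ is positive definite.

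(d) $p^*\ne0$, and $p_i^*=0$ if and only if $D_i(p^*)<d_i$.

Part (b) makes the dual Hessian locally Lipschitz, whereas Xu et al. (2024) require only continuity. Unlike them, we allow non-binding resources and arbitrarily small requests.

The subscript $B$ selects the binding coordinates, where $p_i^*>0$, and $N$ selects the others. Put
$$H=\bar H_{BB},\qquad \xi=\big(a\,\mathbb I(r>a^\top p^*)-d\big)_B,\qquad \Lambda=\mathbb E[\xi^\top H^{-1}\xi].$$
Then $\mathbb E\xi=0$ and $\Lambda>0$. For example, $a=1$, $r\sim\mathrm{Unif}[0,1]$ and $d\in(0,1)$ give $\Lambda=d(1-d)$.

The constants $c,C>0$, and those in $O(\cdot)$, depend only on $m$, $d$, and the bounds, radius, smallest eigenvalue and complementarity margins in the assumptions. They never depend on $T$, $f$ or the budgets.

## 3 Selective Waiting OLP Algorithm

### 3.1 Algorithm Design

A customer is *in the band* $(p,\omega)$ if $|r-a^\top p|\le\omega\,\mathbf 1^\top a$. The waiting room is used twice.

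1. At the start, it holds customers whose correct decision is still unclear.
2. Near the end, it holds a reserve of nearly marginal customers, each booked as half accepted. Their final decisions can move consumption in any direction at almost no cost.

**Algorithm 1** (Selective Waiting).

*Input:* $b$, $T$, $\bar a$, and a power of two $f$ with $1\le f\le T/4$. Set $s=\lfloor\sqrt f/2\rfloor$. Throughout, a *safeguard* turns any acceptance that would overdraw the inventory into a rejection.

1. **Initial batch.** Reject customer 1. For $n=1,2,4,\dots,f/2$, take $p$ from $\mathrm{LP}(n,d)$ and set $\omega_n=f^{1/4}n^{-3/4}$. Seat customer $t\in(n,2n]$ if she is in the band $(p,\omega_n)$ and fewer than $s$ customers are seated. Otherwise decide her immediately with $p$. At time $f$, decide all seated customers with the price from $\mathrm{LP}(f,d)$.

2. **Re-solving.** Let $f=t_0<\dots<t_J=T-1$ list the positive multiples of $f$ below $T-2f$, followed by $T-2f,\,T-f,\,T-f/2,\dots,T-1$. *Block $j$* is $(t_j,t_{j+1}]$. Write $l_j=t_{j+1}-t_j$ and $n_j=T-t_j$, and define $k$ by $t_k=T-2f$. Let $z_0$ be the inventory at time $f$. For $j=0,\dots,J-1$:

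   - Compute $(p_j,g_j)=\mathrm{LP}(t_j,v_j)$, where $v_j=z_j/n_j$.
   - If $j=k$, seat the first $s$ customers of the block who are in the band $(p_k,f^{-1/2})$, or all of them if there are fewer. They form the *reserve* $R$ and are booked with $x_t=\frac12$. At the end of the block, set $G=\sum_{t\in R}a_ta_t^\top$ and $\rho=\lambda_{\min}(G)/\bar a$.
   - Decide every other customer of the block immediately with $p_j$.
   - Set $\beta_j=0$ if $j\le k$, and $\beta_j=\frac{\rho}{14}(n_j/f)^{1/4}$ if $j>k$. Update
   $$U_j=\sum_{t\in\text{block }j}a_tx_t-l_jg_j,\qquad z_{j+1}=z_j-\sum_{t\in\text{block }j}a_tx_t+\Pi_{\beta_j}(U_j).$$

3. **Settlement.** Reject customer $T$. Solve the LP over the customers in $R$ with the true remaining inventory. Take an optimal vertex, and accept exactly those customers whose variable equals 1.

The projection hides a limited part of each late demand surprise $U_j$ from the pricing LP. The reserve makes up that part at settlement.

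### 3.2 Algorithm Analysis

**Theorem 3.1** (Upper Bound). *Under Assumptions 2.1 and 2.2, Algorithm 1 is feasible on every sample path. At most $\sqrt f$ customers ever wait, each for at most $2f$ periods, and*
$$\Delta_T\le\Lambda\log(T/f)+C.$$
*If $\mathcal P$ is known, then $\Delta_T\le\frac\Lambda2\log(T/f)+C$.*

**Theorem 3.2** (Lower Bound). *Let $\mathcal P$ satisfy Assumptions 2.1 and 2.2.*

*(a) Every policy that meets the budgets, even one that knows $\mathcal P$, has*
$$\Delta_T\ge\tfrac\Lambda2\log(T/F)-C.$$

*(b) For each $\varepsilon>0$ there is a family $\Xi_\varepsilon$ of distributions, independent of $T$ and the budgets, such that every policy meeting the budgets on all of $\Xi_\varepsilon$ has*
$$\sup_{\Xi_\varepsilon}\Delta_T\ge(\Lambda-\varepsilon)\log(T/F)-C_\varepsilon .$$
*The members of $\Xi_\varepsilon$ have density in $[1-\varepsilon,1+\varepsilon]$ relative to $\mathcal P$. They satisfy the assumptions with common constants, and their values of $\Lambda$ are within $\varepsilon$ of that of $\mathcal P$.*

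**Remark 3.3** (The Bounds Match). Let $f$ be the largest power of two with $f\le\max\{1,F/4\}$. If $f<4$, nobody waits. Otherwise $\sqrt f\le S$, $2f^{3/2}\le W$ and $2f\le L$. So Algorithm 1 meets all three budgets on every path, and $\log(T/f)\le\log(T/F)+\log8$. For known $\mathcal P$, the optimal regret is therefore $\frac\Lambda2\log(T/F)+O(1)$. For unknown $\mathcal P$, the locally minimax coefficient is $\Lambda$.

**Technical Intuitions.** An immediate decision at time $t$ loses about $\Lambda/(2t)$ because the price is estimated. It loses about $\Lambda/(2(T-t))$ more because the price must correct the inventory. At distance $n$ from either end of the horizon, these losses come from roughly $\sqrt n$ misjudged customers. A room with $S$ seats removes the loss when $n\ll S^2$ and barely affects it when $n\gg S^2$.

### 3.3 Algorithm Extension

Algorithm 1 solves $T/f+O(\log(2f))$ LPs. Its middle phase can be thinned.

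**Proposition 3.4** (Sparse Re-solving). *Let $\alpha\in[0,1/2]$. Between $f$ and $T-2f$, use any deterministic re-solving times with $l_j\le\max\{f,\alpha\min(t_j,n_j)\}$. Then Theorem 3.1 holds with an added term $C\alpha\log(T/f)$.*

Taking $\alpha$ of order $1/\log T$ retains Theorem 3.1 with $O(\log^2T)$ LPs.

### 3.4 Algorithm Application

The theorems determine how to size a waiting room. The percentages below refer to the leading term of the optimal regret without delay, for either a known or an unknown distribution.

- *Bounded regret* is possible exactly when $S=\Omega(\sqrt T)$, $W=\Omega(T^{3/2})$ and $L=\Omega(T)$. With $f$ of order $T$, Algorithm 1 attains it using $O(\log T)$ LPs and delays a fraction $O(T^{-1/2})$ of the customers.
- *A room with $T^\beta$ seats*, $0\le\beta\le1/2$, removes a fraction $2\beta$ of the regret.
- *An average wait between $1/\log T$ and $\log T$* removes two thirds of the regret. On this budget, delaying whole batches allows only $L=T^{1/2+o(1)}$, which removes at most one half.

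## 4 Conclusion and Discussion

Delaying $\sqrt f$ well-chosen customers is worth as much as delaying everyone for $f$ periods. One algorithm is simultaneously optimal for the number of seats, the total wait and the longest wait.

**Discussion of Scope.** The results need non-degeneracy, a known horizon and nonnegative requests. Waiting is measured in arrivals, and LP solves are treated as instantaneous. For an unknown distribution, the bounds match in the leading constant but not to an additive $O(1)$. The additive constants are not optimized, and we report no experiments.

# Appendix

**Structure of the Appendix.** Section A collects facts about dual prices. Section B analyzes Algorithm 1. Section C bounds the loss of an arbitrary policy in each half of the horizon. Section D proves the main results.

## A Primary Results and Properties

Write $\sigma=r-a^\top p^*$ and $x^\circ=\mathbb I(\sigma>0)$. A subscript $t$ refers to customer $t$. Define
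$$\mathrm{loss}(p)=\mathbb E\big[\sigma\,(x^\circ-\mathbb I(r>a^\top p))\big],\qquad \psi(y)=(\sigma-a^\top y)^+-(\sigma-a^\top y)x^\circ .$$
Both are nonnegative, and $\mathrm{loss}$ is bounded.

Let $\mathrm{dev}(v)$ be the distance from $v-d$ to the cone $K=\{u:u_B=0,\ u_N\ge0\}$. It is 1-Lipschitz, and adding an element of $K$ to $v$ does not increase it.

Let $\mathcal E_n(p)=\frac1n\sum_{t\le n}a_t\mathbb I(r_t>a_t^\top p)-D(p)$, and set
$$\epsilon_n=\sum_{i=1}^m\sup_{p\in\mathbb R^m}|\mathcal E_{n,i}(p)|+\sup_{u\ge0}\Big|\tfrac1n\#\{t\le n:|\sigma_t|\le u\}-\mathbb P(|\sigma|\le u)\Big|,$$
$$\epsilon_n(\kappa)=\sum_{i=1}^m\sup_{\|p-p^*\|<\kappa}|\mathcal E_{n,i}(p)-\mathcal E_{n,i}(p^*)|.$$

**Lemma A.1** (Quadratic Regularity). *For all $y$, $D(p^*+y)=D(p^*)-\bar Hy+O(\|y\|^2)$. Both $\mathrm{loss}(p^*+y)$ and $\mathbb E\psi(y)$ are at most $C\|y\|^2$ and equal $\frac12y^\top\bar Hy+O(\|y\|^3)$.*

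**Lemma A.2** (Sampling Error). *$|\epsilon_n|_8\le C/\sqrt n$ and $|\epsilon_n(\kappa)|_2\le C\sqrt{\kappa/n}$.*

**Lemma A.3** (Dual Convergence). *There is a constant $\delta\in(0,\min_id_i/2)$ such that, whenever $\mathrm{dev}(v)\le\delta$, the sample solution $(p,g)=\mathrm{LP}(n,v)$ satisfies:*

*(a) $\|g-D(p)\|\le\epsilon_n$. If $\|p-p^*\|<\kappa$, then $\|g-D(p)-\mathcal E_n(p^*)\|\le\epsilon_n(\kappa)$.*

*(b) $\|p-p^*\|\le C(\mathrm{dev}(v)+\epsilon_n)$ and $\|(v-g)_B\|\le C\epsilon_n$.*

*(c) If $\epsilon_n\le\delta$, then $p_N=0$, $p_B>0$ and $g_B=v_B$.*

*These statements hold pathwise, so $v$ may depend on the sample. Parts (b) and (c) also hold for the known-distribution routine.*

**Lemma A.4** (Decomposition of Regret). *For $x\in[0,1]^T$, put $c_t=\sigma_t(x_t^\circ-x_t)\ge0$ and $\Gamma(x)=\sum_tc_t+p^{*\top}(b-Ax)$. Then $\Gamma(x)+r^\top x$ does not depend on $x$, and*
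$$\Gamma(x)-CT\epsilon_T^2\le\mathrm{OPT}-r^\top x\le\Gamma(x).$$

**Proof of Lemma A.1.** The matrix $\bar H(p)=\mathbb E[aa^\top\phi(a^\top p\mid a)]$ is bounded, and it is Lipschitz near $p^*$. So $\|\bar H(p)-\bar H\|\le C\|p-p^*\|$ for all $p$. Integrating over $r$ given $a$ yields
$$D(p^*+y)-D(p^*)=-\int_0^1\bar H(p^*+uy)\,y\,du.$$
In the same way, $\mathrm{loss}(p^*+y)$ and $\mathbb E\psi(y)$ are the integrals of $y^\top\bar H(p^*+uy)y$ over $[0,1]$ with weights $u$ and $1-u$, respectively. ∎

**Proof of Lemma A.2.** We use Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). For a measurable VC-subgraph class with envelope $\Psi$ and $q\ge2$, they give
$$\Big|\sup_\varphi\big|\tfrac1n\textstyle\sum_{t\le n}\varphi(r_t,a_t)-\mathbb E\varphi\big|\Big|_q\le C'|\Psi|_q/\sqrt n,$$
where $C'$ depends only on $q$ and the VC index. Our classes consist of indicators of halfspaces or slabs, multiplied by a fixed function and shifted by a fixed function. They are therefore VC-subgraph. The classes in $\epsilon_n$ are bounded. Those in $\epsilon_n(\kappa)$ have envelope $\bar a\,\mathbb I(|\sigma|\le\bar a\kappa)$, whose $L^2$ norm is $O(\sqrt\kappa)$. ∎

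**Proof of Lemma A.3.** Complementary slackness and $a\ge0$ give, for every $u>0$,
$$(D+\mathcal E_n)(p)\le g\le(D+\mathcal E_n)(p-u\mathbf 1).$$
Letting $u\downarrow0$ and using the continuity of $D$ proves (a).

Suppose $\epsilon_n\le\delta$, and set $v'=v+D(p)-g$. Then $\mathrm{dev}(v')\le\mathrm{dev}(v)+\epsilon_n\le2\delta$. The vector $v'-D(p)=v-g$ is nonnegative and orthogonal to $p$. Hence $p$ minimizes $v'^\top p+\mathbb E(r-a^\top p)^+$ over $p\ge0$.

The map $q\mapsto D_B(q,0)$ is continuously differentiable near $p_B^*$, with derivative $-H$ at $p_B^*$. For small $\delta$, the inverse function theorem gives $p'=(q,0)$ with $D_B(p')=v'_B$ and $\|p'-p^*\|\le C\,\mathrm{dev}(v')$. By Assumption 2.2(d), also $q>0$ and $D_N(p')<v'_N$. So $p'$ minimizes the same convex function. Its Hessian near $p'$ is positive definite, so $p=p'$. This proves (c), and (b) in this case.

If $\epsilon_n>\delta$, then (b) holds because $v_B$, $g$ and $p$ are bounded. For $p$, use $v\ge d/2$ and $v^\top p\le\bar r$. The argument for (b) and (c) applies unchanged when $g=D(p)$. ∎

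**Proof of Lemma A.4.** We have $\Gamma(x)+r^\top x=b^\top p^*+\sum_t\sigma_t^+$, which is at least $\mathrm{OPT}$ by weak duality. For the price $p$ of the sample program $\mathrm{LP}(T,d)$, strong duality gives
$$\mathrm{OPT}\ge b^\top p+\sum_t(r_t-a_t^\top p)x_t^\circ=b^\top p^*+\sum_t\sigma_t^++T(p-p^*)^\top\big(d-D(p^*)-\mathcal E_T(p^*)\big).$$
Now use $(p-p^*)^\top(d-D(p^*))\ge0$ and $\|p-p^*\|\le C\epsilon_T$. ∎

## B Algorithm Design and Analysis

In this section all variables refer to Algorithm 1 run *without the safeguard*. Section D accounts for the difference. We allow the schedules of Proposition 3.4, with $\alpha=0$ covering the original one. Every schedule satisfies
$$t_{j+1}\le2t_j,\qquad n_{j+1}\ge n_j/2. \tag{1}$$

Let $c_0>0$ be a constant chosen below, and put $v_J=z_J$. Let $\tau$ be the first $j\le J$ such that either $\mathrm{dev}(v_j)>\delta$, or $j=k+1$ and $\rho<c_0\sqrt f$. Set $\tau=\infty$ if there is no such $j$, and write $\chi_j=\mathbb I(j<\tau)$.

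**Lemma B.1** (Regret of Initial Batch). *$\mathbb E\sum_{t\le f}c_t\le C$ and $|\mathrm{dev}(v_0)|_4\le C\sqrt f/T$.*

**Lemma B.2** (Dynamics of Resource Usage). *For a suitable $c_0$:*

*(a) $|\mathrm{dev}(v_{j\wedge\tau})|_4\le Cn_j^{-1/2}$ for $j\le k$.*

*(b) $\mathbb P(\tau>k,\ \rho<c_0\sqrt f)\le C/f$.*

*(c) $|\mathrm{dev}(v_{j\wedge\tau})|_4\le C(n_jf)^{-1/4}$ for $j\ge k$.*

**Lemma B.3** (Regret of Re-solving). *$\sum_{j<J}l_j\,\mathbb E[\chi_j\,\mathrm{loss}(p_j)]\le(\Lambda+C\alpha)\log(T/f)+C$. For known $\mathcal P$, $\Lambda$ may be replaced by $\Lambda/2$.*

**Proof of Lemma B.1.** The claim is trivial for $f<4$. So assume $f\ge4$, which gives $s\ge\sqrt f/4$.

Consider a customer decided with the price from $\mathrm{LP}(n,d)$, where $n\le f$ is a power of two. Her index is at most $2n$. If $x_t\ne x_t^\circ$, then $|\sigma_t|\le C\epsilon_n$ by Lemma A.3(b). The number of such mistakes is therefore at most
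$$Cn(\epsilon_n+\epsilon_{2n}). \tag{2}$$
Summing over $n$ and using Lemma A.2 gives $|\sum_{t\le f}a_tx_t-fD(p^*)|_4\le C\sqrt f$. Now $v_0-d=(fd-\sum_{t\le f}a_tx_t)/(T-f)$ and $d-D(p^*)\in K$, which proves the second claim.

By (2) with $n=f$, the seated customers cost at most $Cf\epsilon_f(\epsilon_f+\epsilon_{2f})$ in total. This has bounded expectation.

For $t\in(n,2n]$, let $\mathcal A_t$ be the event that $\|p-p^*\|>\omega_n$ or that all seats are taken when $t$ arrives. It is determined before $t$ arrives. Outside $\mathcal A_t$, an immediate decision has
$$|r_t-a_t^\top p|>\omega_n\mathbf 1^\top a_t\ge|a_t^\top(p-p^*)|,$$
so $x_t=x_t^\circ$. A band of width $\omega$ has probability at most $C\omega$. Markov's inequality, with the sum below over powers of two, gives
$$\mathbb P(\mathcal A_t)\le\frac{C}{n\omega_n^2}+\frac Cs\sum_{n'\le n}n'\omega_{n'}\le C(n/f)^{1/4}.$$
The immediate decisions in $(n,2n]$ thus cost at most
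$$\sum_{t}\mathbb E[\mathbb I(\mathcal A_t)\,\mathrm{loss}(p)]\le Cn\,|\epsilon_n|_4^2\,(n/f)^{1/8}\le C(n/f)^{1/8}.$$
These terms have a bounded sum. ∎

**Proof of Lemma B.2.** With $X_j=U_j-\Pi_{\beta_j}(U_j)$, the update reads
$$v_{j+1}=v_j+\frac{l_j(v_j-g_j)-X_j}{n_{j+1}}. \tag{3}$$
If $\chi_j=1$, then $v_j-g_j\ge0$, so it lies within $C\epsilon_{t_j}$ of $K$ by Lemma A.3(b). Define
$$M_j=\sum_{t\in\text{block }j}\big(a_t\mathbb I(r_t>a_t^\top p_j)-D(p_j)\big),\qquad Y_j=\sum_{i<j}\frac{\chi_iM_i}{n_{i+1}}.$$
Lemma A.3(a) gives $\chi_j\|U_j-M_j\|\le l_j\epsilon_{t_j}+\bar as\,\mathbb I(j=k)$.

*(a)* For $i<k$ we have $X_i=U_i$. Summing (3) gives, for $j\le k$,
$$\mathrm{dev}(v_{j\wedge\tau}+Y_j)\le\mathrm{dev}(v_0)+C\sum_{i<j}\frac{l_i\epsilon_{t_i}}{n_{i+1}}.$$
By (1) and Lemmas A.2 and B.1,
$$|\mathrm{dev}(v_{j\wedge\tau}+Y_j)|_4\le\frac C{\sqrt T}+\sum_{t\le t_j}\frac{C}{\sqrt t\,(T-t)}\le\frac{C\log(eT/n_j)}{\sqrt T}\le C(n_jT)^{-1/4}. \tag{4}$$
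The vector $Y_j$ is a sum of martingale differences, one per customer $t\le t_j$, each of norm at most $C/(T-t)$. Azuma's inequality gives $|Y_j|_4\le Cn_j^{-1/2}$, which proves (a).

*(b)* We may assume that $f$ exceeds a large constant. Fix a small constant $c_1$. By (a) and Lemma A.3(b),
$$\mathbb P(\chi_k=1,\ \|p_k-p^*\|>c_1)\le C/f.$$
Condition on a history with $\|p_k-p^*\|\le c_1$, and put $\omega=f^{-1/2}$. For a new customer,
$$\mathbb E[aa^\top\mathbb I(\text{in band})]=\int_{-\omega}^{\omega}\mathbb E\big[aa^\top(\mathbf 1^\top a)\,\phi(a^\top(p_k+u\mathbf 1)\mid a)\big]\,du\succeq c\,\omega I.$$
Indeed, at the price $p^*$ the integrand is positive definite by Assumption 2.2(c), and it is Lipschitz in the price by Assumption 2.2(b).

So the band has probability between $c\omega$ and $C\omega$, and $\mathbb E[aa^\top\mid\text{in band}]\succeq cI$. Block $k$ has $f$ customers. For a small constant $c_2$, Chernoff's bound shows that at least $\lceil c_2\sqrt f\rceil\le s$ of them are in the band, except with probability $e^{-c\sqrt f}$. The first $\lceil c_2\sqrt f\rceil$ of these are seated and are i.i.d. from the conditional law. Entrywise Hoeffding bounds give $G\succeq c\sqrt f\,I$, except with probability $Ce^{-c\sqrt f}$. This fixes $c_0$ and proves (b).

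*(c)* For $i\ge k$ we have $t_i\ge T/2$, so $|\epsilon_{t_i}|_8\le C/\sqrt T$ and $|\chi_iU_i|_8\le C\sqrt{n_i}$. By (3), block $k$ adds at most $C/\sqrt f$ to the $L^4$ norm of the stopped deviation.

For $i>k$, the event $\chi_i=1$ implies $\beta_i\ge c(n_if)^{1/4}$. Also
$$\|X_i\|=(\|U_i\|-\beta_i)^+\le\|U_i\|^2/\beta_i.$$
So block $i$ adds at most $C/\sqrt T+C(n_if)^{-1/4}\le C(n_if)^{-1/4}$. Since $n_i$ halves at each step, adding these terms to the bound in (a) for $j=k$ proves (c). ∎

**Proof of Lemma B.3.** For $j\ge k$, Lemmas A.1, A.3(b) and B.2(c) bound the $j$th term by $C(n_j/f)^{1/2}$. These terms have a bounded sum.

Fix $j<k$, and put
$$\nu=\min(t_j,n_j),\qquad\gamma(n)=\alpha+n^{-1/8}+(n/T)^{1/4}+f/n.$$
Then $|\chi_j(p_j-p^*)|_4\le C\nu^{-1/2}$. The event $\epsilon_{t_j}>\delta$ has probability at most $Ct_j^{-2}$. Outside it, $\chi_j=1$ implies $p_{j,N}=0$ and $g_{j,B}=v_{j,B}$. Lemma A.1 then gives
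$$\mathrm{loss}(p_j)=\tfrac12\|H^{-1/2}(D(p_j)-d)_B\|^2+O(\|p_j-p^*\|^3).$$
Hence
$$\mathbb E[\chi_j\,\mathrm{loss}(p_j)]\le\tfrac12(I_1+I_2)^2+C\nu^{-3/2}, \tag{5}$$
where $I_1=|\chi_jH^{-1/2}(v_j-d)_B|_2$ and $I_2=|\chi_jH^{-1/2}(g_j-D(p_j))_B|_2$.

*Inventory term.* Given the past, one customer's summand in $H^{-1/2}M_{i,B}$ has second moment at most $\Lambda+C\|p_i-p^*\|$. By orthogonality,
$$|H^{-1/2}Y_{j,B}|_2^2\le\sum_{i<j}\frac{l_i}{n_{i+1}^2}\big(\Lambda+Ct_i^{-1/2}+Cn_i^{-1/2}\big)\le\frac\Lambda{n_j}\Big(1+2\alpha+\frac f{n_j}\Big)+Cn_j^{-3/2}.$$
For the main term we used
$$\frac{l_i}{n_{i+1}^2}=\Big(\frac1{n_{i+1}}-\frac1{n_i}\Big)\Big(1+\frac{l_i}{n_{i+1}}\Big),$$
and for the remainder we used (1). Together with (4), this gives $I_1^2\le(\Lambda+C\gamma(n_j))/n_j$.

*Learning term.* We have $|H^{-1/2}\mathcal E_{t_j}(p^*)_B|_2^2=\Lambda/t_j$. Take $\kappa=\nu^{-1/4}$. The event $\{\chi_j=1,\ \|p_j-p^*\|\ge\kappa\}$ has probability at most $C/\nu$. Lemmas A.2 and A.3(a) yield
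$$|\chi_j(g_j-D(p_j)-\mathcal E_{t_j}(p^*))|_2\le|\epsilon_{t_j}(\kappa)|_2+2|\epsilon_{t_j}|_4(C/\nu)^{1/4}\le Ct_j^{-1/2}\nu^{-1/8}.$$
So $I_2^2\le\Lambda/t_j+C\nu^{-9/8}$. Also $I_1I_2\le C/\sqrt{t_jn_j}$.

*Summation.* For $t$ in block $j$, we have $1/t_j\le(1+\gamma(t_j))/t$ and $1/n_j\le1/(T-t)$. By (1) and (5), the blocks $j<k$ contribute at most
$$\sum_{f<t\le T-2f}\Big[\frac{\Lambda+C\gamma(t)}{2t}+\frac{\Lambda+C\gamma(T-t)}{2(T-t)}+\frac C{\sqrt{t(T-t)}}\Big]\le(\Lambda+C\alpha)\log\frac Tf+C.$$
For known $\mathcal P$ we have $I_2=0$, which removes the term $\Lambda/(2t)$. ∎

## C Lower Bound Analysis

Fix a policy that meets the budgets. In this section $f=\max\{\lceil F\rceil,f_0\}$ for a large integer constant $f_0$. We assume that $T/f$ exceeds a large constant, since Theorem 3.2 is trivial otherwise. In particular, $\min\{S^2,W^{2/3},L\}\le f$. The symbols $J,t_j,n_j,l_j$ are redefined here.

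Let $J$ be the largest integer with $f((J+1)^{16}+2)\le T/2$. Then
$$\sum_{j\le J}16/j=\log(T/f)+O(1). \tag{6}$$
Let $\mathcal F_t$ be generated by the first $t$ customers and the policy's random seed. Let $O_t$ count the customers with index at most $t-f$ who are undecided at the end of period $t$. It is $\mathcal F_t$-measurable. Call $t$ a *checkpoint* if $\mathbb EO_t\le\sqrt f$. Finally, put $u_t=a_t(x_t^\circ-x_t)$.

Lemma C.3 is in the spirit of information-relaxation duality (Brown et al., 2010). Lemma C.4 uses the score identity behind the van Trees inequality (Gill and Levit, 1995). Li and Ye (2022) applied that inequality to OLP without delay.

**Lemma C.1** (Checkpoints). *Any $f$ consecutive periods contain a checkpoint. This also holds under a mixture of distributions on each of which the policy meets the budgets.*

**Lemma C.2** (Random Dual Prices). *For every $y$, $c_t\ge y^\top u_t-\psi_t(y)$. Suppose $y$ is a function of the customers that moves by at most $\kappa$ when customer $t$ is changed. Then*
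$$\mathbb E\psi_t(y)\le\tfrac12\mathbb E[y^\top\bar Hy]+C\big(\mathbb E\|y\|^3+\kappa\,\mathbb E\|y\|+\kappa^2\big).$$

**Lemma C.3** (Cost of Inventory Control). *$\mathbb E[\sum_{t>T/2}c_t+p^{*\top}(b-Ax)]\ge\frac\Lambda2\log(T/f)-C$.*

For the last lemma, fix a small $\eta>0$ and define
$$h=a_B\min\{1,\sigma^+/\eta\}-\mathbb E\big[a_B\min\{1,\sigma^+/\eta\}\big],\qquad d\mathcal P_\theta=(1+\theta^\top h)\,d\mathcal P\quad(\|\theta\|\le\eta).$$
Give $\theta$ the prior density $\pi(\theta)\propto(\eta^2-\|\theta\|^2)^5$. Below, $o(1)$ tends to zero with $\eta$, uniformly in all other variables.

**Lemma C.4** (Cost of Learning). *The laws $\mathcal P_\theta$ satisfy the assumptions with common constants, and $\Lambda_\theta=\Lambda+o(1)$. Suppose the policy meets the budgets under each of them. With $c_t$ defined from the optimal price of $\mathcal P_\theta$, and with $\theta\sim\pi$,*
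$$\mathbb E\sum_{t\le T/2}c_t\ge\big(\tfrac\Lambda2+o(1)\big)\log(T/f)-C_\eta.$$

**Proof of Lemma C.1.** If $S^2\le f$, use $O_t\le Q_t$. If $W^{2/3}\le f$, use
$$\sum_t\mathbb EO_t\le\sum_t\mathbb EQ_t=\mathbb E\sum_tw_t\le f^{3/2}.$$
If $L\le f$, then $O_t=0$. Each budget is preserved by mixing. ∎

**Proof of Lemma C.2.** The first claim rearranges $(\sigma_t-a_t^\top y)x_t\le(\sigma_t-a_t^\top y)^+$.

For the second, obtain $y'$ from $y$ by replacing customer $t$ with an independent copy. The function $\psi_t$ is $\bar a$-Lipschitz and vanishes on the ball of radius $|\sigma_t|/\bar a$. Therefore
$$\psi_t(y)\le\psi_t(y')+\bar a\kappa\,\mathbb I\big(|\sigma_t|\le\bar a(\|y'\|+\kappa)\big).$$
The vector $y'$ has the law of $y$ and is independent of customer $t$. Apply Lemma A.1 and Assumption 2.2(a). ∎

**Proof of Lemma C.3.** For $j=1,\dots,J+1$, choose a checkpoint $t_j$ with $n_j=T-t_j\in[fj^{16},fj^{16}+f)$. These times decrease with $j$. For $j\le J$, put $l_j=n_{j+1}-n_j$. Then
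$$l_j/n_j=16/j+O(j^{-2}),\qquad\sqrt{l_j}/n_j\le Cf^{-1/2}j^{-8}.$$

*The dual prices.* Define
$$Z_j=l_j^{-1/2}\sum_{t_{j+1}<t\le t_j}H^{-1/2}\xi_t,\qquad\tilde Z_j=\Pi_j(Z_j)-\mathbb E\,\Pi_j(Z_j),\qquad q_j=\frac{\sqrt{l_j}}{n_j}H^{-1/2}\tilde Z_j,$$
and pad $q_j$ with zeros on the non-binding coordinates. Since $\mathbb EZ_j=0$, $\mathbb E\|Z_j\|^2=\Lambda$ and $|Z_j|_4\le C$,
$$\mathbb E\|\tilde Z_j\|^2\le\Lambda,\qquad\mathbb E[\tilde Z_j^\top Z_j]\ge\mathbb E\big[\|Z_j\|^2\,\mathbb I(\|Z_j\|\le j)\big]\ge\Lambda-Cj^{-2}.$$
The $q_j$ are independent and centered. Their sum $q$ satisfies $\|q\|\le Cf^{-1/2}$ surely. We choose $f_0$ so that $p^*+q\ge0$.

Let $y_t$ be the sum of those $q_j$ with $t>t_{j+1}-f$. Then $y_t=0$ for $t\le T/2$. Apply the first part of Lemma C.2 with $y_t$ for each $t>T/2$. Since $(\sum_tu_t)_B=\sum_t\xi_t+(b-Ax)_B$ and $(p^*+q)^\top(b-Ax)\ge0$, we obtain
$$\sum_{t>T/2}c_t+p^{*\top}(b-Ax)\ \ge\ q_B^\top\sum_t\xi_t-\sum_jq_j^\top\!\!\sum_{t\le t_{j+1}-f}\!\!u_t-\sum_t\psi_t(y_t). \tag{7}$$

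*First term.* By (6), its expectation is
$$\sum_j(l_j/n_j)\,\mathbb E[\tilde Z_j^\top Z_j]\ge\Lambda\log(T/f)-C.$$

*Second term.* In the inner sum, replace $x_t$ by 0 for each customer still undecided at time $t_{j+1}$. The result is $\mathcal F_{t_{j+1}}$-measurable and differs from the original by at most $\bar aO_{t_{j+1}}$. The vector $q_j$ is centered and independent of $\mathcal F_{t_{j+1}}$. So the $j$th expectation has absolute value at most
$$\bar a\sqrt f\,\mathbb E\|q_j\|\le Cj^{-8},$$
which is summable.

*Third term.* Put $n=T-t+1$. Every $q_j$ occurring in $y_t$ has $n\le n_{j+1}+f\le Cn_j$. By independence, with sums over those $j$,
$$|y_t|_4^2\le C\sum l_j/n_j^2\le C\sum(1/n_j-1/n_{j+1})\le C/n.$$
Changing customer $t$ changes at most one $q_j$, so it moves $y_t$ by at most $C/n$. The error in Lemma C.2 is thus at most $Cn^{-3/2}$, which is summable over $t$. Each $q_j$ occurs in $n_{j+1}+f$ of the $y_t$. Hence
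$$\sum_t\mathbb E\psi_t(y_t)\le\frac\Lambda2\sum_j(n_{j+1}+f)\frac{l_j}{n_j^2}+C\le\frac\Lambda2\log\frac Tf+C.$$
Substituting the three estimates into (7) proves the lemma. ∎

**Proof of Lemma C.4.** *The family.* Uniformly in $\eta$, the function $h$ is bounded and $\theta^\top h$ is $\bar a$-Lipschitz in $r$. Under $\mathcal P_\theta$, the conditional density is $\phi\cdot(1+\theta^\top h)/\mathbb E[1+\theta^\top h\mid a]$. Its denominator cancels when we average over $a$ under $\mathcal P_\theta$. So Assumption 2.2(a) and (b) persist, and $D(p)$ and $\bar H(p)$ change by $O(\eta)$ uniformly in $p$.

Apply the argument for Lemma A.3(b) and (c) to $v=d$ and $(p,g)=(p_\theta^*,D_\theta(p_\theta^*))$, with $O(\eta)$ in place of $\epsilon_n$. It gives $p_\theta^*=p^*+O(\eta)$ with the same binding set. So Assumption 2.2(c) and (d) persist, and $H_\theta=H+o(1)$. Both $h$ and $\xi_\theta$ are within $o(1)$ of $\xi$ in $L^2(\mathcal P)$. In particular, $\Lambda_\theta=\Lambda+o(1)$.

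*The dual prices.* Let
$$V_n=\nabla\log\pi(\theta)+\sum_{t\le n}\frac{h_t}{1+\theta^\top h_t}.$$
This is the gradient of the log posterior density of $\theta$ given $\mathcal F_n$. That density is continuously differentiable and vanishes on the boundary of the ball, so
$$\mathbb E[V_n\mid\mathcal F_n]=0. \tag{8}$$
Given $\theta$, the summands are independent, bounded and centered. Since $|\nabla\log\pi|_4<\infty$, we get $|V_n|_4\le C_\eta\sqrt n$.

Under the mixture, choose checkpoints $t_j\in[fj^{16},fj^{16}+f)$ for $j\le J+1$. Fix $j\le J$, and put
$$n=t_{j+1},\qquad l=n-t_j,\qquad I=(t_j-f,\ n-f],\qquad y=H^{-1}V_n/n,\qquad\mathcal A=\{O_n\le j^4\sqrt f\}.$$
Pad $y$ with zeros as before. We have $l/n=16/j+O(j^{-2})$, $\mathcal A\in\mathcal F_n$ and $\mathbb P(\mathcal A^c)\le j^{-4}$. Define $u_t$ and $\psi_t$ from $p_\theta^*$. Since $c_t$ and $\psi_t$ are nonnegative, Lemma C.2 gives
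$$\sum_{t\in I}c_t\ge\mathbb I(\mathcal A)\,y_B^\top\sum_{t\in I}\xi_{\theta,t}+\mathbb I(\mathcal A)\,y^\top\sum_{t\in I}(d-a_tx_t)-\sum_{t\in I}\psi_t(y). \tag{9}$$

*First term.* Without the indicator, its expectation given $\theta$ is
$$\tfrac ln\,\mathbb E_{\mathcal P}[h^\top H^{-1}\xi_\theta]=\tfrac ln(\Lambda+o(1)).$$
By Hölder's inequality, the indicator changes the overall expectation by at most $|y|_4\cdot C\sqrt l\cdot\mathbb P(\mathcal A^c)^{1/2}\le C_\eta j^{-2}$.

*Second term.* The sum is within $\bar aO_n$ of an $\mathcal F_n$-measurable vector. By (8), the expectation has absolute value at most $\bar aj^4\sqrt f\,\mathbb E\|y\|\le C_\eta j^{-4}$.

*Third term.* Apply Lemma C.2 given $\theta$, with $\kappa=C/n$, and average over $\theta$. We have
$$\mathbb E[y_B^\top H_\theta y_B]\le(\Lambda+o(1))/n+C_\eta/n^2.$$
So the third sum has expectation at most $\frac l{2n}(\Lambda+o(1))+C_\eta n^{-1/2}$, and $n^{-1/2}\le j^{-8}$.

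Thus (9) gives $\mathbb E\sum_{t\in I}c_t\ge\frac l{2n}(\Lambda+o(1))-C_\eta j^{-2}$. The intervals $I$ are disjoint and lie in $[1,T/2]$. Sum over $j$ and use (6). ∎

## D Main Results

### D.1 Proof of Theorem 3.1 and Proposition 3.4

The safeguard and the settlement LP ensure feasibility. At most $2s\le\sqrt f$ customers are seated, each for at most $2f$ periods. Let $x^{\rm alg}$ be the actual output. All other variables are those of Section B.

*The safeguard is idle before $\tau$.* Let $j<\tau$, so that $z_j>0$. If $j\le k$, then $z_j$ is the true inventory. If $j>k$, then $\rho>0$, and the vector $e=\sum_{i<j}\Pi_{\beta_i}(U_i)$ satisfies
$$\|e\|\le\frac\rho{14}\sum_{i\ge0}2^{-i/4}\le\frac\rho2.$$
For $t\in R$, put
$$x_t'=\tfrac12-a_t^\top G^{-1}e\in[0,1].$$
Then $\sum_{t\in R}a_tx_t'=\frac12\sum_{t\in R}a_t-e$. So the true inventory at time $t_j$ equals
$$z_j+\sum_{t\in R}a_tx_t'\ge0. \tag{10}$$
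Since $a\ge0$, the inventory was also nonnegative at all earlier times. In both cases, the runs with and without the safeguard agree through time $t_j$.

*Cost of the decisions before $\tau$.* Let
$$Z=\sum_{t\le f}c_t+\sum_{j<J}\chi_j\sum_{t\in\text{block }j}\sigma_t\big(x_t^\circ-\mathbb I(r_t>a_t^\top p_j)\big)+\chi_k\sum_{t\in R}|\sigma_t|.$$
Each $t\in R$ has $|\sigma_t|\le C(f^{-1/2}+\|p_k-p^*\|)$, and $|R|\le\sqrt f$. So the last term has bounded expectation by Lemmas A.3(b) and B.2(a). Lemmas B.1 and B.3 then give
$$\mathbb EZ\le(\Lambda+C\alpha)\log(T/f)+C,$$
with $\Lambda/2$ in place of $\Lambda$ when $\mathcal P$ is known.

*The case $\tau=\infty$.* By (10) with $j=J$, the vector $x'$ is feasible for the settlement LP and leaves inventory $z_J$. Since $\mathrm{dev}(z_J)\le\delta$, we have $p^{*\top}z_J\le C$. An optimal vertex earns at least as much as $x'$. It has at most $m$ fractional entries, so rounding loses at most $m\bar r$. Hence $\Gamma(x^{\rm alg})\le Z+C$.

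*The case $\tau<\infty$.* If $\tau\ge1$, the two runs agree through $t_{\tau-1}$. At most $2n_\tau$ customers arrive later, and each has $c_t\le C$. By (10), the binding inventory at time $t_{\tau-1}$ is $O(n_\tau+\sqrt f)$, and it can only decrease. Hence
$$\Gamma(x^{\rm alg})\le Z+C(n_\tau+\sqrt f).$$
This also holds for $\tau=0$, since $\Gamma\le CT\le Cn_0$. It remains to bound $\mathbb E[(n_\tau+\sqrt f)\,\mathbb I(\tau<\infty)]$. There are three ways to stop.

1. A small $\rho$ contributes at most $Cf\cdot C/f$, by Lemma B.2(b).
2. A large deviation with $\tau\le k$ and $n_\tau\in[2^i,2^{i+1})$ has probability at most $C4^{-i}$. This follows from Markov's inequality and Lemma B.2(a) at the last $j\le k$ with $n_j\ge2^i$. Since $\sqrt f\le n_\tau$ here, these events contribute at most $C\sum_i2^{-i}$.
3. A large deviation with $\tau=j>k$ has probability at most $C/(n_jf)$, by Lemma B.2(c). These events contribute at most $C\sum_{j>k}(n_j+\sqrt f)/(n_jf)\le C$.

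By Lemma A.4, $\Delta_T\le\mathbb E\,\Gamma(x^{\rm alg})\le\mathbb EZ+C$. ∎

### D.2 Proof of Theorem 3.2

Lemmas A.2 and A.4 give $\Delta_T\ge\mathbb E\,\Gamma(x)-C$. With $f$ as in Section C, we have $\log(T/f)=\log(T/F)+O(1)$. Since every $c_t$ is nonnegative, Lemma C.3 proves (a).

For (b), let $\Xi_\varepsilon=\{\mathcal P_\theta:\|\theta\|\le\eta\}$. Apply Lemma C.3 under each $\mathcal P_\theta$, average over the prior, and add Lemma C.4. The two lemmas concern disjoint terms of $\Gamma$, so
$$\sup_{\Xi_\varepsilon}\Delta_T\ge(\Lambda+o(1))\log(T/F)-C_\eta.$$
Choosing $\eta$ small enough in terms of $\varepsilon$ gives every assertion in (b). ∎
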